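# A SHORT PROOF OF THE UCB BOUND FOR MODEL ROUTING WITH DISTRIBUTIONAL LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router that divides prompts among several generative models is often judged by the distribution of everything it has generated. The main theorem of Anonymous (2027) states that the Upper Confidence Bound (UCB) algorithm has regret $\tilde O(T^{-1/p})$ for any bounded, convex loss of this kind that concentrates at rate $n^{-1/p}$.

We give a short proof for the same algorithm under the same assumptions. Once the last output of each model is deleted, the selection rule itself bounds the empirical loss of what remains. No gaps or bounds on play counts are needed, and the learner's loss is controlled using concentration for one model only. The constants are explicit. Our bound includes a factor $K^{1/p}$, where $K$ is the number of models, which the original statement does not display. We show that this factor cannot be removed.

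## 1 INTRODUCTION

Why does UCB still work when the loss is a function of the whole generated corpus? The question arises because scores such as the Fréchet Inception Distance are not sums over rounds. Anonymous (2027), henceforth *the source*, approaches it through the classical bandit analysis: assign each model a gap, bound how often it is played, and optimize a threshold between small and large gaps.

This detour can be avoided. The algorithm ranks models by their empirical losses, and by convexity the learner pays at most an average of empirical losses. We compare the two directly.

**Goals and High Level Formulation.** There are $K$ randomized models $m_1,\dots,m_K$ and $T>K$ rounds. In round $t$:

1. A prompt $q_t$ arrives.
2. The learner selects an index $i_t\in[K]$.
3. The pair $z_t=(q_t,m_{i_t}(q_t))$ joins the corpus.

Let $\hat\mu_T$ be the empirical measure of $z_1,\dots,z_T$, and let $\hat\mu_i'$ be that of $(q_t,m_i(q_t))_{t\le T}$. For a loss $L$ on probability measures, our goal is to bound the expectation of

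$$\mathrm{Reg}_T:=L(\hat\mu_T)-\min_{i\in[K]}L(\hat\mu_i').$$

**Summary of Contributions.**

1. Section 3 and Section A: We prove Theorem 1 of the source for every $p\ge1$ and $T>K$, with its dependence on $K$ made explicit. The proof uses convexity, Hölder's inequality and one tail integral.
2. Section B: We give a deterministic example that matches our leading term up to a factor depending only on $p$. Thus the source's bound is true if its $O(\cdot)$ may depend on $K$, and false otherwise.

**Related work:** The setting, the algorithm and the idea of splitting the corpus by model through convexity come from the source, whose proof follows Auer et al. (2002). We know of no other proof of its theorem. Earlier, Cassel et al. (2018) analyzed UCB for functionals of the empirical reward distribution, using a continuity assumption and an intermediate pseudo-regret. Hu et al. (2025) applied UCB to generative models, with regret defined as a sum of population gaps.

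Two of our devices are borrowed. Examining the last play of each arm is standard; see Slivkins (2019, Chapter 1). The closest precedent is Theorem 2.1 of Abbasi-Yadkori et al. (2020), which bounds each base learner's *realized* regret at its last play and assumes a guarantee only for the best learner. That result concerns additive rewards and a different selection rule; Cutkosky et al. (2020) give a related UCB-based method. Integrating the error of the best arm's index, instead of conditioning on a good event, appears in Bubeck & Liu (2013) and Ménard & Garivier (2017). Our contribution is to observe that these devices, together with convexity, give the whole theorem.

## 2 THE LEARNING SETTING

We use the four assumptions of the source, writing $L,C,B$ for its $L_{\rm total},C_{\rm total},B_{\rm total}$.

**Assumption 1** (Stochastic prompts). *The prompts are i.i.d.*

Each call to a model uses fresh randomness. We write $\mu_i$ for the law of $(q_1,m_i(q_1))$.

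**Assumption 2** (Concentration). *There are $p\ge1$ and $C>0$ such that, for all $i\in[K]$, $n\ge1$ and $\delta\in(0,1)$, the empirical measure $\nu$ of $n$ independent draws from $\mu_i$ satisfies*

$$\Pr\Big(|L(\nu)-L(\mu_i)|>C\big(\log(1/\delta)/n\big)^{1/p}\Big)\le\delta.$$

The source states this for a given distribution. We require it only for the $K$ model laws, and use it only for $\delta\le1/4$. Requiring it for every distribution and every $\delta$ would make the regret identically zero (Remark 2).

**Assumption 3** (Convexity). *$L(\lambda\mu+(1-\lambda)\mu')\le\lambda L(\mu)+(1-\lambda)L(\mu')$ for all $\mu,\mu'$ and $\lambda\in[0,1]$.*

**Assumption 4** (Boundedness). *$0\le L\le B$.*

**On distinctions from the usual bandit proofs:** The shortest textbook proofs of UCB already avoid a threshold on the gaps. They bound the population regret of each play by twice its confidence radius and then sum. Adapting them to this setting takes two conversions:

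1. From empirical to population loss, for every model at every sample size.
2. From population loss back to empirical loss, for every model at its random final sample size.

Our proof drops both conversions. Its two remaining estimates, for the best model's index and for the comparator, are needed by that adaptation as well.

## 3 COMPETING WITH THE BEST MODEL

Let $n_{i,t}$ be the number of plays of model $i$ in the first $t$ rounds, and let $\hat\mu_{i,t}$ be the empirical measure of the resulting pairs. Define the radius and the index by

$$r(t,n):=C\left(\frac{\log(2Kt^2)}{n}\right)^{1/p},\qquad U_{i,t}:=L(\hat\mu_{i,t})-r(t,n_{i,t}).$$

**Algorithm 1** UCB (Anonymous, 2027)

1. In rounds $1,\dots,K$, play each model once.
2. For $t=K,\dots,T-1$, play any $i_{t+1}\in\arg\min_i U_{i,t}$.

**Theorem 1.** *Under Assumptions 1–4, for every $p\ge1$ and $T>K$, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Reg}_T]\le\big(K^{1/p}+2\big)\,C\left(\frac{\log(2KT^2)}{T}\right)^{1/p}+\frac{BK}{T}.$$

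The proof is in Subsection A.1, and the idea is as follows. Just before its last play, a model has the smallest index. The empirical loss of its earlier outputs is therefore at most the best model's index plus one radius. These earlier outputs make up all but $K$ points of the corpus, so convexity bounds the learner's loss.

**Comparison with the original statement.** The source gives the bound

$$O\Big(C\kappa_p\log(2KT)^{1/p}\,T^{-1/p}+BK/T\Big).\tag{1}$$

Here $\kappa_p\ge1$ is the larger of $(p-1)^{1/p}$ and $(p-1)^{(1-p)/p}$, the two factors produced by its final substitution.[^1] Our leading term is at most $6K^{1/p}C\log(2KT)^{1/p}T^{-1/p}$. Hence Theorem 1 gives (1), including the case $p=2$, with implied constant $6K^{1/p}$.

By Theorem 2 in Section B, no constant independent of $K$ is possible. The factor is lost near the end of the source's proof, where a sum over the models with large gaps is bounded without counting its terms.

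[^1]: We take $0^0=1$. The source prints the maximum inside the exponent, which literally gives $(p-1)^{1/p}$. This equals $\kappa_p$ for $p\ge2$ and differs from it by a constant for each fixed $p\in(1,2)$. At $p=1$ it vanishes, and Theorem 2 refutes the resulting bound.

## 4 CONCLUSION

For a convex distributional loss, the UCB rule bounds the loss of the generated corpus along every sample path. Probability is needed only to control the best model's index and the comparator. This gives a short proof of the regret bound, with the correct dependence on the number of models.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REFERENCES

Yasin Abbasi-Yadkori, Aldo Pacchiano, and My Phan. Regret balancing for bandit and RL model selection. *arXiv:2006.05491*, 2020.

Anonymous. A theoretical study of model routing with distributional losses. Under review at *ICLR*, 2027.

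Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Sébastien Bubeck and Che-Yu Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. In *NeurIPS*, 2013.

Asaf Cassel, Shie Mannor, and Assaf Zeevi. A general framework for bandit problems beyond cumulative objectives. *arXiv:1806.01380*, 2018.

Ashok Cutkosky, Abhimanyu Das, and Manish Purohit. Upper confidence bounds for combining stochastic bandits. *arXiv:2012.13115*, 2020.

Xiaoyan Hu, Ho-fung Leung, and Farzan Farnia. A multi-armed bandit approach to online selection and evaluation of generative models. In *AISTATS*, 2025.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Pierre Ménard and Aurélien Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. In *ALT*, 2017.

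Aleksandrs Slivkins. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning*, 12, 2019.

## A OMITTED PROOFS FROM SECTION 3

### A.1 Proof of Theorem 1

If $K=1$, then $\hat\mu_T$ and $\hat\mu_1'$ have the same law and the expected regret is zero. So let $K\ge2$. Choose $\star\in\arg\min_iL(\mu_i)$, and put $L^\star:=L(\mu_\star)$ and $\rho:=r(T,T)$. We write $x_+=\max(x,0)$ and $s\vee n=\max(s,n)$.

The algorithm chooses a model without looking at the current prompt. We may therefore draw $T$ independent samples from $\mu_\star$ in advance and reveal the next one whenever $\star$ is played (Lattimore & Szepesvári, 2020, Section 4.6). Let $\nu_n$ be the empirical measure of the first $n$ samples, and set

$$W_s:=\sum_{n=1}^T\big(L(\nu_n)-L^\star-r(s\vee n,n)\big)_+ .$$

The radius increases with $t$, and $n_{\star,t}\le t$. So the term $n=n_{\star,t}$ alone shows that

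$$U_{\star,t}\le L^\star+W_s\qquad\text{whenever } s\vee K\le t\le T.\tag{2}$$

**Deleting the last outputs:** Let $t_i+1$ be the last round in which model $i$ is played, and put $n_i:=n_{i,t_i}$. Let $S$ consist of the other $T-K$ rounds, so that model $i$ is played in exactly $n_i$ rounds of $S$.

Take $s\in S$ and $i=i_s$. Then $t_i\ge s$. Also $t_i\ge K$, since no model is repeated in the first $K$ rounds. The selection rule in round $t_i+1$ gives $U_{i,t_i}\le U_{\star,t_i}$, so by (2),

$$L(\hat\mu_{i,t_i})\le L^\star+W_s+r(T,n_i).$$

The measure $\hat\mu_T$ is a mixture of the $\hat\mu_{i,t_i}$ with $n_i\ge1$, with weights $n_i/T$, and of $K$ point masses, with weights $1/T$. Assumptions 3 and 4 now give

$$L(\hat\mu_T)\le\frac{BK}{T}+\frac1T\sum_{s\in S}\big(L^\star+W_s+r(T,n_{i_s})\big)\le\frac{BK}{T}+L^\star+\frac1T\sum_{s=1}^TW_s+K^{1/p}\rho.\tag{3}$$

For the last term, we used $\sum_{s\in S}1/n_{i_s}\le K$, which by Hölder's inequality implies $\sum_{s\in S}n_{i_s}^{-1/p}\le K^{1/p}T^{1-1/p}$.

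**Taking expectations:** If $\nu$ is the empirical measure of $n$ independent draws from $\mu_i$, then for every $t\ge1$,

$$\mathbb E\big(|L(\nu)-L(\mu_i)|-r(t,n)\big)_+\le\frac{C}{2Kt^2}.\tag{4}$$

Indeed, $a:=\log(2Kt^2)\ge1$, so $(a+u)^{1/p}\le a^{1/p}+u$ for $u\ge0$. By Assumption 2, the variable in (4) thus exceeds $Cu$ with probability at most $e^{-a-u}$. Integrating over $u$ proves (4).

Fewer than $2j$ pairs $(s,n)$ have $s\vee n=j$. Hence (4) yields

$$\frac1T\sum_{s=1}^T\mathbb E[W_s]\le\frac1T\sum_{j=1}^T2j\cdot\frac{C}{2Kj^2}\le\frac CK\cdot\frac{1+\log T}{T}\le\frac\rho2.\tag{5}$$

The last step uses $x\le x^{1/p}$ for $x=(1+\log T)/T\le1$, together with $1+\log T\le\log(2KT^2)$.

For the comparator, $L^\star\le L(\mu_i)$ for all $i$. So (4) with $t=n=T$ gives

$$\mathbb E\Big[L^\star-\min_iL(\hat\mu_i')\Big]\le\rho+\sum_{i=1}^K\mathbb E\big(L(\mu_i)-L(\hat\mu_i')-\rho\big)_+\le\rho+\frac{C}{2T^2}\le\frac{3\rho}2.\tag{6}$$

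Combining (3), (5) and (6), we obtain $\mathbb E[\mathrm{Reg}_T]\le(K^{1/p}+2)\rho+BK/T$. $\square$

**Remark 1.** Only (6) uses the optimality of $\star$ or concentration for the other models. Thus $\mathbb E[L(\hat\mu_T)]\le L(\mu_j)+(K^{1/p}+\tfrac12)\rho+BK/T$ for $K\ge2$ and any model $j$ that satisfies the concentration bound, even if no other model does.

## B LOWER BOUNDS

This section is not used in the proof of Theorem 1. It shows that the factor $K^{1/p}$ is necessary.

**Theorem 2** (Dependence on the Number of Models). *Let $p\ge1$, $K\ge2$ and $T=KN$, where $N$ is a positive even integer with $N\ge\log T$. There is an instance satisfying Assumptions 1–4 with $B=C=1$ on which Algorithm 1 always has*

$$\mathrm{Reg}_T\ge\frac1{12p}\left(\frac{K\log T}{T}\right)^{1/p}.$$

*Proof.* Take a single prompt and outputs in $[0,1]$, and let $L$ be the mean output. Model 1 always outputs $0$. Every other model always outputs

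$$\Delta:=\frac1{3p}\left(\frac{\log T}{N}\right)^{1/p}\le1.$$

The loss is linear and the models are deterministic, so all four assumptions hold.

Suppose $n_{1,t}=3N/2$ for some $t<T$. Then $t>K$, and some $j\ne1$ has $n_{j,t}\le N$. Since $(2/3)^{1/p}\le1-\frac1{3p}$ and $2Kt^2>T$,

$$U_{j,t}-U_{1,t}\le\Delta-\big(1-(2/3)^{1/p}\big)\,r(t,N)\le\Delta-\frac{r(t,N)}{3p}<0.$$

So model 1 is not played in round $t+1$. It is therefore played at most $3N/2\le3T/4$ times in all. The comparator has loss $0$, and so $\mathrm{Reg}_T\ge\Delta/4$. $\square$

For $p=2$, even $K$ and $T=K^2$, the regret is $\Omega(\sqrt{\log K/K})$. With an absolute constant, (1) would instead give $O(\sqrt{\log K}/K)$. For $p=1$ and $K=2$, the regret is $\Omega(\log T/T)$, so the leading term cannot vanish at $p=1$.

**Remark 2** (On the quantifiers in Assumption 2). For $p=2$, Hoeffding's inequality shows that the loss above satisfies the concentration bound for *every* distribution when $\delta\le1/2$. If the bound is demanded for every distribution and every $\delta\in(0,1)$, then any convex $L$ is constant on finitely supported measures. In that case $\mathrm{Reg}_T=0$ and (1) holds trivially.

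To see this, write $[z]$ for the point mass at $z$. Taking $n=1$ and $\delta\to1$ shows that each finitely supported $\mu$ has $L(\mu)=L([z])$ for some $z$ in its support. It remains to show that $L([z])=L([z'])$ for all $z,z'$.

The function $f(\lambda):=L((1-\lambda)[z]+\lambda[z'])$ is convex and takes at most two values, so it equals a constant $c$ on $(0,1)$. At $\lambda=1/(3n)$, all $n$ draws equal $z$ with probability at least $2/3$. The bound with $\delta=1/2$ therefore forces $|f(0)-c|\le Cn^{-1/p}$ for every $n$. Hence $f(0)=c$, and by symmetry $f(1)=c$.
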